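\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\un}[1]{\underline{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\viol}{viol}

\title{A Sharp Worst-Case Loading Threshold for Distributed Optimal
Voltage Control on Fully Actuated AC Feeders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DIST-OPT algorithm of Magn\'usson, Qu, and Li regulates voltages with
active and reactive power over delayed links, and it is known to converge
under linearized power flow. We determine how far this guarantee extends to
the AC model of a radial network in which every bus can adjust both powers.
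Let $N$ be the number of buses and $\kappa$ the ratio of the extreme cost
curvatures, and measure loading by a bound on the per-unit voltage drop. For
fixed $\kappa$ and large $N$, the worst-case critical loading is
$(1+o(1))\sqrt{2/(\kappa N)}$. At a fraction $\rho<1$ of this loading, with
bounded delays and a small step-size, every eventually unsaturated run
converges to a feasible point. This includes every run caused by a small
enough voltage violation. The cost of the limit is at most
$((1+\rho^2)/(1-\rho^2))^2+o(1)$ times the \emph{global} AC optimum, and we
construct feeders that attain this factor asymptotically. Above the
threshold, we construct strictly feasible feeders on which the algorithm
\emph{fails to remove an arbitrarily small violation}, for every step-size
and even without link delays. If some buses cannot adjust their powers, then
it can fail with three buses at arbitrarily light loading.
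\end{abstract}

\section*{Nomenclature}

\subsection{Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_1,V_2,V_3$}]
\item[$N$] Number of buses other than the substation.
\item[$\sigma_k,\mathcal C_k,\mathcal T_k$] Parent, children, and subtree of
bus $k$.
\item[$\mathcal P_i$] Lines between the substation and bus $i$.
\item[$z_k$] Impedance of line $k$, which joins $k$ to $\sigma_k$.
\item[$\mathcal S,s^0$] Box of power limits; preferred injection.
\item[$A,\kappa$] Cost curvatures; ratio of largest to smallest.
\item[$\epsilon,\rho$] Loading; normalized loading.
\item[$\gamma,t_0$] Step-size; bound on end-to-end delays.
\end{IEEEdescription}

\subsection{Variables and Functions}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_1,V_2,V_3$}]
\item[$s=p+\ii q$] Complex power injections.
\item[$v,l$] Squared voltage and current magnitudes.
\item[$\bla,\lambda$] Multipliers $\bla=(\un\lambda,\bar\lambda)$;
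$\lambda=\un\lambda-\bar\lambda$.
\item[$\pi$] Complex prices held by the buses.
\item[$Y(\cdot)$] Injections net of line losses.
\end{IEEEdescription}

\subsection{Notations}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_1,V_2,V_3$}]
\item[$\langle a,b\rangle$] The real inner product $\re\sum_i\overline{a_i}b_i$.
\item[$\|\cdot\|,\|a\|_1$] Euclidean or spectral norm; $\sum_i|a_i|$.
\item[$\lceil\cdot\rceil_+,\lbrack\cdot\rbrack_{\mathcal S}$] Projections
onto the nonnegative orthant and onto $\mathcal S$.
\end{IEEEdescription}

\section{Introduction}

\subsection{Motivation}
Distributed voltage controllers are usually designed for a linearized network
and then run on the real one. The usual justification is that the controller
integrates measured violations, so a small modeling error should cost a
little optimality and no feasibility.

The DIST-OPT algorithm of Magn\'usson, Qu, and Li~\cite{mql} is a good test
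of this reasoning. It adjusts both active and reactive power, tolerates
communication delays, and provably converges on the linearized model. In the
AC simulations of~\cite{mql}, its cost differed from a convex relaxation
benchmark by 2.7\% with active power alone and by 4.3\% with reactive power
alone, but by 59.92\% with both. The authors suspected a nonlinear coupling
between the two powers and left the AC analysis open. We ask how light the
loading must be for their theorem to survive, and how much optimality is lost
when it does.

\subsection{Related Work}
The guarantees in~\cite{mql,quli,need} are for linearized power flow. The
general theory of asynchronous dual methods~\cite{low,bianchi} assumes convex
constraints that the agents know exactly. Experiments show that such
controllers can work well on a physical feeder~\cite{ortmann}. Other feedback
methods handle the AC model by using its Jacobian at the current operating
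point~\cite{haberle}, which DIST-OPT does not have.

Two analyses of fixed sensitivities on a nonlinear grid are closest to ours.
Dall'Anese and Simonetto~\cite{pursuit} treat the mismatch as a bounded error
and prove that a regularized primal-dual method reaches a neighborhood of its
target. Colombino, Simpson-Porco, and Bernstein~\cite{colombino} replace the
voltage limits by penalties, describe the equilibrium by a variational
inequality, and certify its stability through monotonicity with a numerical
test. They also bound its distance to a Karush--Kuhn--Tucker (KKT) point.
These results give sufficient conditions. They do not locate the loading at
which regulation is lost, or give a tight comparison with the global AC
optimum.

We use the monotonicity viewpoint of~\cite{colombino}, the summation of delay
errors from~\cite{low,mql}, and the fixed-point form of power flow
from~\cite{bz,wang}. We also use the classical device of assigning half of
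each line loss to either end of the line; see, e.g.,~\cite{libo}.

\subsection{Main Contributions}
Our main contribution is a family of feeders that limits any AC extension of
the convergence theorem of~\cite{mql}, together with an extension that meets
this limit. For networks in which every bus adjusts both powers, the two
agree in their leading constants as $N\to\infty$ with $\kappa$ fixed.

Above the loading $\sqrt{2/(\kappa N)}$, our feeders are strictly feasible,
yet DIST-OPT does not restore feasibility for any step-size. The initial
violation can be arbitrarily small. No loading condition that is independent
of the network size can therefore guarantee regulation.

Below this loading, and for small step-sizes, we prove that eventually
unsaturated runs converge on every radial network, under all bounded delays.
We also find the exact asymptotic worst-case ratio between the cost of the
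limit and the global AC optimum. A three-bus example shows that the
restriction to unsaturated runs cannot be dropped.

In all our examples the error comes from trading active power against
reactive power. Thus the coupling suspected in~\cite{mql} can cause a large
cost gap, and it can also destroy feasibility.

\section{System Model and Problem Formulation}

\subsection{System Model: AC Flow on Radial Networks}
The network is a tree on the buses $0,1,\dots,N$, with $N\ge2$ and $v_0=1$.
Line $k$ has impedance $z_k=r_k+\ii x_k\ne0$, where $r_k,x_k\ge0$. Let $S_k$
be the power that bus $k$ sends into line $k$. The branch flow
equations~\cite{baran} are
\begin{subequations}\label{eq:bf}
\begin{align}
S_k&=s_k+\textstyle\sum_{j\in\mathcal C_k}(S_j-z_jl_j),\label{eq:bf1}\\
v_k-v_{\sigma_k}&=2\langle z_k,S_k-\tfrac12z_kl_k\rangle,\label{eq:bf2}\\
v_kl_k&=|S_k|^2.\label{eq:bf3}
\end{align}
\end{subequations}
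Put $Z_{ij}=\sum_{k\in\mathcal P_i\cap\mathcal P_j}z_k$ and $R+\ii X=2Z$. The
linearized model is $v=\mathbf 1+Hs$, where $Hs=Rp+Xq$. The adjoint of $H$ is
$H^*\lambda=2Z\lambda$. This vector changes by
$2z_k\sum_{j\in\mathcal T_k}\lambda_j$ across line $k$, so $H^*$ is injective
and $H$ is onto.

The injections, which include the fixed loads, lie in a box
$\mathcal S=\{\un p\le p\le\bar p,\ \un q\le q\le\bar q\}$. With
$s_j^{\max}=\max_{s\in\mathcal S}|s_j|$, the \emph{loading} is
\begin{equation}\label{eq:eps}
\epsilon=\max_i\sum_{k\in\mathcal P_i}|z_k|\sum_{j\in\mathcal T_k}s_j^{\max}.
\end{equation}
We assume $\epsilon<1/4$ and set $\nu=(1+\sqrt{1-4\epsilon})/2$, so that
$\nu(1-\nu)=\epsilon$. The voltage phasors satisfy
\begin{equation}\label{eq:phasor}
V=\mathbf 1+ZJ,\qquad J_i=\overline{s_i/V_i}.
\end{equation}
Since $\sum_j|Z_{ij}|s_j^{\max}\le\epsilon$, the right side maps the set
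$\{\max_i|V_i-1|\le1-\nu\}$ into itself and contracts it by the factor
$\epsilon/\nu^2<1$; cf.~\cite{bz,wang}. Its fixed point is the high-voltage
solution of~\eqref{eq:bf}, which we denote by $v(s)$, $l(s)$.

\subsection{Optimal Voltage Control}
Let $(As)_i=a_i^{\tt P}p_i+\ii a_i^{\tt Q}q_i$, with all coefficients in
$[a_{\min},\kappa a_{\min}]$ and $a_{\min}>0$. Write
$\langle a,b\rangle_A=\langle Aa,b\rangle$, with norm $\|\cdot\|_A$. For
limits $\un v<\bar v$, the problem is
\begin{equation}\label{eq:prob}
\begin{aligned}
&\underset{s\in\mathcal S}{\text{minimize}}&&C(s)=\tfrac12\|s-s^0\|_A^2\\
&\text{subject to}&&\un v\le v(s)\le\bar v.
\end{aligned}
\end{equation}
This is the quadratic cost of~\cite{mql} with its unconstrained minimum
subtracted, and all cost ratios refer to this normalization. The problem is
nonconvex. We write $C^\star$ for its global minimum and
\[
\viol(s)=\max_i\max\{0,\ \un v_i-v_i(s),\ v_i(s)-\bar v_i\}.
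\]

\section{Algorithm and Main Results}

\subsection{Algorithm}
In DIST-OPT, neighboring buses exchange partial sums of the multipliers.
Suppose that the link delays are at most $\tau_{\max}$, and put
$t_0=(\tau_{\max}+1)d$, where $d$ is the diameter of the network.
By~\cite[Lemma~2]{mql}, the algorithm has the form
\begin{subequations}\label{eq:alg}
\begin{align}
\pi_i(t)&=2\textstyle\sum_jZ_{ij}\lambda_j(t-\tau_{ij}(t)),\label{eq:price}\\
s(t)&=[s^0+A^{-1}\pi(t)]_{\mathcal S},\\
\un\lambda(t+1)&=\lceil\un\lambda(t)+\gamma(\un v-v(s(t)))\rceil_+,\\
\bar\lambda(t+1)&=\lceil\bar\lambda(t)+\gamma(v(s(t))-\bar v)\rceil_+,
\end{align}
\end{subequations}
where $0\le\tau_{ij}(t)\le t_0$ and $\bla(t)=0$ for $t\le0$. The voltages are
measured on the AC network, while the prices use the linearized model. We
call iteration $t$ \emph{saturated} if $s^0+A^{-1}\pi(t)\notin\mathcal S$.

\subsection{A Family of Feeders}\label{sec:family}
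Our examples are paths $0,1,\dots,N$ with $N\ge3$. They depend on three small
positive numbers: an angle $\theta$, a capacity $B$, and a violation level
$\delta$. Put $\zeta=(1+\ii)/\sqrt2$ and $h=\theta/N$.
\begin{itemize}
\item \textbf{Lines:} $z_1=\zeta h(1+2\ii\theta)$, $z_2=\zeta(1+\ii\theta)$,
$z_3=\zeta$, and $z_k=\zeta h$ for $k\ge4$. Every ratio $r_k/x_k$ is
$1+O(\theta)$.
\item \textbf{Preferred injections:} $s_1^0=-2\ii\theta\zeta$,
$s_2^0=2\ii\theta\zeta+4\theta^2z_2$, and $s_k^0=0$ for $k\ge3$. At $s^0$
only line 2 carries current. We have $l_2=4\theta^2$, $v_1=1$, and
$v_k=v^0:=1+8\theta^2+4\theta^4$ for $k\ge2$.
\item \textbf{Costs:} both coefficients equal $1$ at buses 1 and 2, and
$1/\kappa$ at the other buses.
\item \textbf{Power limits:} every $p_i$ and $q_i$ may differ from its
preferred value by at most $B/(\sqrt2(N-2))$.
\item \textbf{Voltage limits:} $\un v_1=1+4h\delta$ and
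$\un v_2=\bar v_3=v^0+2\delta$. All other lower limits are $0.9$ and all other
upper limits are $1.1$.
\end{itemize}
These data give
\begin{equation}\label{eq:famload}
\viol(s^0)=2\delta,\qquad\epsilon=2\theta+O(\theta^2+B).
\end{equation}
The stated solution at $s^0$ is the high-voltage one, because
$\max_i|V_i-1|=2\theta|z_2|\le|z_2||s_2^0|\le\epsilon\le1-\nu$.

\subsection{Main Results}
Define $\hat\epsilon=\frac12((1-4\epsilon)^{-1/2}-1)=\epsilon+O(\epsilon^2)$
and
\begin{equation}\label{eq:rho}
\rho=\hat\epsilon\sqrt\kappa\,\big(\sqrt{N/2}+3\big),\qquad
\Gamma(\rho)=\Big(\frac{1+\rho^2}{1-\rho^2}\Big)^2.
\end{equation}
We first state what holds on every radial network.

\begin{theorem}\label{thm:pos}
Suppose that $\rho<1$ and
\begin{equation}\label{eq:step}
0<\gamma\le\frac{1-\rho}{36(t_0+1)L},\qquad
L=\frac{2(\|R\|^2+\|X\|^2)}{a_{\min}}.
\end{equation}
\begin{enumerate}[a)]
\item If only finitely many iterations are saturated, then $s(t)$ converges
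to a feasible point $\hat s$ of~\eqref{eq:prob}. This point does not depend on
$\gamma$ or the delays, and $C(\hat s)\le\Gamma(\rho)C^\star$.
\item If $s^0$ is interior to $\mathcal S$, then there is $\delta_0>0$ such
that no iteration is saturated when $\viol(s^0)\le\delta_0$. The number
$\delta_0$ does not depend on $\gamma$, the delays, or the voltage limits.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:pos}.\end{proof}

For $N=55$ and $\kappa=2$, the size and cost range used in~\cite{mql}, the
condition $\rho<1$ holds when $\epsilon\le0.067$. The
step-size~\eqref{eq:step} has a smaller constant than that of~\cite{mql}, but
it does not have the factor $\sqrt N$ in the denominator.

The next theorem shows that neither the threshold nor the cost factor can be
improved asymptotically.

\begin{theorem}\label{thm:neg}
Fix $\kappa\ge1$ and $\rho_0>0$, and take the feeders of
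Section~\ref{sec:family} with $\theta=\rho_0/\sqrt{2\kappa(N-2)}$. For $B=1/N$
they have $\epsilon=(\rho_0+o(1))\sqrt{2/(\kappa N)}$, so that
$\rho\to\rho_0$.
\begin{enumerate}[a)]
\item Let $\rho_0<1$, $B=1/N$, and $\eta>0$. For every large $N$ and all
sufficiently small $\delta$, the limit in Theorem~\ref{thm:pos} satisfies
$C(\hat s)/C^\star\ge\Gamma(\rho_0)-\eta$.
\item Let $\rho_0>1$. There are $N_0$ and $B_0>0$, depending only on $\rho_0$
and $\kappa$, such that the following holds for $N\ge N_0$, $B\le B_0$, and
$\delta\le B/(5N)$. Problem~\eqref{eq:prob} has a strictly feasible point of
cost $O(\delta^2)$. However, for every $\gamma>0$ and all bounded delays,
\begin{equation}\label{eq:fail}
\limsup_{t\to\infty}\viol(s(t))>0.
\end{equation}
If $s(t)$ converges, then its limit has violation at least $B^2/4$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:neg}.\end{proof}

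Part b) with $B=1/N$ gives the sharp threshold. With $B=B_0$ it shows that
more capacity does not help: the injections either never settle, or settle at
a violation bounded below independently of $N$ and of the initial violation
$2\delta$.

Finally, some restriction on saturation is necessary in
Theorem~\ref{thm:pos}.

\begin{theorem}\label{thm:sat}
Take the feeder of Section~\ref{sec:family} with $N=3$, $\kappa=1$,
$B=\theta$, and $\delta\le\theta^3$, but fix $s_1=s_1^0$ and $s_2=s_2^0$. Its
loading is $O(\theta)$. For every small enough $\theta$, some admissible
injection meets all voltage limits strictly, but~\eqref{eq:fail} holds for
every $\gamma>0$ and all bounded delays.
\end{theorem}
\begin{proof}See Appendix~\ref{app:neg}.\end{proof}

\begin{remark}
The proofs of Theorems~\ref{thm:neg}b) and~\ref{thm:sat} show that no
feasible point satisfies the KKT conditions of~\eqref{eq:prob} with the AC
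Jacobian replaced by $H$. Hence no algorithm whose equilibria are described by
those conditions has an equilibrium on these feeders. Momentum,
preconditioning, or central coordination alone cannot repair the failure.
\end{remark}

\begin{remark}
These are worst-case results, and the examples use bus-dependent voltage
limits. The factor $\Gamma(\rho)$ reaches $1.6$ at $\rho\approx0.34$, so a gap
of the size reported in~\cite{mql} is possible well below the threshold. We do
not claim that the same mechanism caused the gap in that experiment.
\end{remark}

\section{Intuition for the Threshold}\label{sec:int}

\subsection{Why the Network Size Matters}
Assign half of each line loss to either end of the line, and define the net
injections
\[
Y_i(s)=s_i-\tfrac12\textstyle\sum_{k\in\{i\}\cup\mathcal C_i}z_kl_k(s).
\]
We extend $l$ and $Y$ to all of $\C^N$ by setting $l(s)=l([s]_{\mathcal S})$.
The next lemma is proved in Appendix~\ref{app:loss}.

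\begin{lemma}\label{lem:loss}
For $s\in\mathcal S$ we have $v(s)=\mathbf 1+HY(s)$. For all
$s,\tilde s\in\C^N$,
\begin{equation}\label{eq:l1}
\textstyle\sum_k|z_k|\,|l_k(\tilde s)-l_k(s)|
\le2\hat\epsilon\,\|\tilde s-s\|_1.
\end{equation}
\end{lemma}

Thus the AC network is the linearized network with some extra loads, and
these respond weakly to the control in the norm $\|\cdot\|_1$. The algorithm,
however, works in the norm of the cost. Many buses can each make a cheap
adjustment, while the resulting loss falls on the two ends of a single line.
This concentration produces the factor $\sqrt N$. The constant comes from the
fact that the spread-out adjustment and the concentrated loss are almost
orthogonal. The following lemma, proved in Appendix~\ref{app:angle}, makes
this precise.

\begin{lemma}\label{lem:angle}
Let $\rho<1$, $\Delta=\tilde s-s$, and $\Delta Y=Y(\tilde s)-Y(s)$.
\begin{enumerate}[a)]
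\item $\langle\Delta,\Delta Y\rangle_A\ge(1-\rho)\|\Delta\|_A^2$ and
$\|\Delta Y\|_A\le3\|\Delta\|_A$.
\item If $\xi\in\C^N$ and $\langle\xi,\Delta Y\rangle_A\ge0$, then
$\|\xi\|_A^2\le\Gamma(\rho)\|\xi+\Delta\|_A^2$.
\end{enumerate}
\end{lemma}

\subsection{Why the Examples Fail}
From now on, when discussing the examples, we divide all impedances, powers,
and prices by $\zeta$. This rotation preserves~\eqref{eq:bf}. It also
preserves~\eqref{eq:alg}, since the two cost coefficients agree at each bus.
The range of each $s_i-s_i^0$ becomes the diamond
\[
\mathcal D=\{a\in\C:|\re a|+|\im a|\le B/(N-2)\}.
\]
A real adjustment now moves $p$ and $q$ together, and an imaginary one trades
$p$ against $q$. For $s\in\mathcal S$ put
\begin{gather*}
\Delta_1=s_1-s_1^0,\quad\Delta_2=s_2-s_2^0,\quad
\Delta_3=\textstyle\sum_{k\ge3}s_k,\\
u_k=\re\Delta_k,\qquad w=\im\Delta_3,\\
\Omega=|\Delta_1|+|\Delta_2|+|u_3|+\theta|w|+w^2.
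\end{gather*}
Let $g_k$ be the change of $(v_k-v_{k-1})/(2\re z_k)$ from $s^0$ to $s$. The
following expansion is proved in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:exp}
Let $s\in\mathcal S$ satisfy $\sum_{k\ge3}|s_k|\le2|\Delta_3|$. As
$\theta,B\to0$, uniformly in $N$ and $s$,
\begin{align*}
g_1&=u_1+u_2+u_3-2\theta w-2w^2+o(\Omega),\\
g_2&=u_2+u_3-\theta w-\tfrac32w^2+o(\Omega),\\
g_3&=u_3-\tfrac12w^2+o(\Omega).
\end{align*}
\end{lemma}

The linearized model predicts $+2\theta w$ and $+\theta w$ in the first two
lines, so the losses reverse the effect of $w$. The voltage limits require
$g_1-g_3>0$. To obtain this, the algorithm raises $u_1+u_2$, and it also asks
the other $N-2$ buses for $w=\kappa(N-2)\theta(u_1+u_2)$. To first order, the
net change of $g_1-g_3$ is $(1-\rho_0^2)(u_1+u_2)$. For $\rho_0<1$ the other
buses undo part of the work of buses 1 and 2. For $\rho_0>1$ they undo more
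than all of it.

\section{Conclusion}
For radial AC networks in which every bus adjusts both powers, DIST-OPT with a
small step-size is guaranteed to remove small violations up to the loading
$(1+o(1))\sqrt{2/(\kappa N)}$, and no further. Its asymptotic worst-case cost
ratio on unsaturated runs is $\Gamma(\rho)$, which diverges at that threshold.
With uncontrollable buses there is no positive threshold. It remains open to
find the corresponding constants when only one kind of power is adjustable.

\appendices

\section{Convergence: Proof of Theorem~\ref{thm:pos}}\label{app:pos}
Put $\mu=1-\rho$. We construct the limit, bound the effect of the delays, and
then sum a descent inequality.

\underline{The limit point.}
We use the following fact~\cite[Theorem~2.3.3]{fp}: a variational inequality
with a continuous, strongly monotone map on a nonempty closed convex subset of
a Euclidean space has exactly one solution. Applied on the whole space, it
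shows with Lemma~\ref{lem:angle}a) that $Y$ is a bijection. By the same lemma,
$Y^{-1}$ is continuous and strongly monotone for
$\langle\cdot,\cdot\rangle_A$.

The polyhedron $\mathcal Y=\{y:\un v\le\mathbf 1+Hy\le\bar v\}$ is nonempty
because $H$ is onto. Hence there is a unique $\hat s\in\C^N$ with
$Y(\hat s)\in\mathcal Y$ and
\begin{equation}\label{eq:vi}
\langle\hat s-s^0,\,y-Y(\hat s)\rangle_A\ge0\quad\text{for all }y\in\mathcal Y.
\end{equation}
Put $\hat v=\mathbf 1+HY(\hat s)$ and $m=(\hat v-\un v,\bar v-\hat v)\ge0$. By
Farkas' lemma there is $\hat\bla\ge0$ with
\begin{equation}\label{eq:kkt}
A(\hat s-s^0)=H^*\hat\lambda,\qquad\langle m,\hat\bla\rangle=0.
\end{equation}
Define $E(t)=\|s(t)-\hat s\|_A$, $G(t)=\langle m,\bla(t)\rangle\ge0$, and
$e(t)=(\hat v-v(s(t)),\,v(s(t))-\hat v)$. Then
\[
\bla(t+1)=\lceil\bla(t)+\gamma(e(t)-m)\rceil_+ .
\]
Lemmas~\ref{lem:loss} and~\ref{lem:angle}a) give
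$\|e(t)\|^2\le9LE(t)^2$.

\underline{The delay error.}
Let $\mathcal W_t=\{k\ge0:t-t_0\le k\le t\}$. For each of the $2N$ components
of $\bla$, put
\[
\omega_i=\max_{k\in\mathcal W_t}|\bla_i(t+1)-\bla_i(k)|,\quad
b_i=\gamma\sum_{k\in\mathcal W_t}|e_i(k)|.
\]
We claim that
\begin{equation}\label{eq:window}
\omega_i^2\le4b_i^2+8\gamma m_i\textstyle\sum_{k\in\mathcal W_t}\bla_i(k).
\end{equation}
This is clear if $\omega_i\le2b_i$. Otherwise, since $\bla_i$ can rise by at
most $b_i$ in the window, we have $\omega_i=\bla_i(k)-\bla_i(t+1)$ for some
$k\in\mathcal W_t$. For $k\le j\le t+1$,
\[
\bla_i(j)\ge\bla_i(k)-b_i-(j-k)\gamma m_i.
\]
It follows that $(t+1-k)\gamma m_i\ge\omega_i/2$ and that
$\bla_i(j)\ge\lceil\omega_i/2-(j-k)\gamma m_i\rceil_+$. Thus
$\gamma m_i\sum_{j=k}^t\bla_i(j)$ is at least an upper Riemann sum for
$\int_0^{\omega_i/2}(\omega_i/2-a)\,da=\omega_i^2/8$. This
proves~\eqref{eq:window}.

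Let $\chi(t)=A^{-1}(\pi(t)-H^*\lambda(t+1))$. The entries of $R$ and $X$ are
nonnegative, so~\eqref{eq:price} gives $\|\chi(t)\|_A^2\le L\|\omega\|^2$. We
apply~\eqref{eq:window} and the Cauchy--Schwarz inequality, and sum over $t$.
Each $k$ lies in at most $t_0+1$ windows, and $(t_0+1)\gamma L\le\mu/36$.
Therefore
\begin{equation}\label{eq:chi}
\sum_{t=0}^T\|\chi(t)\|_A^2\le
\sum_{t=0}^T\Big(\frac{\mu^2}{36}E(t)^2+\frac{2\mu}{9}G(t)\Big).
\end{equation}

\underline{Descent.}
Put $U(t)=\|\bla(t)-\hat\bla\|^2$. The projection inequality
and~\eqref{eq:kkt} give
\[
\frac{U(t+1)-U(t)}{2\gamma}\le
\langle e(t),\bla(t+1)-\hat\bla\rangle-G(t+1).
\]
If iteration $t$ is unsaturated, then
$H^*(\lambda(t+1)-\hat\lambda)=A(s(t)-\hat s-\chi(t))$. The inner product
above then equals
\begin{align*}
&-\langle Y(s(t))-Y(\hat s),\,s(t)-\hat s-\chi(t)\rangle_A\\
&\qquad\le-\mu E(t)^2+3E(t)\|\chi(t)\|_A\\
&\qquad\le-\frac\mu2E(t)^2+\frac9{2\mu}\|\chi(t)\|_A^2.
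\end{align*}
Suppose that iterations $0,\dots,T$ are unsaturated. We sum and
use~\eqref{eq:chi}. The terms in $G$ telescope and $G(0)=0$, so
\begin{equation}\label{eq:descent}
U(T+1)+\tfrac34\gamma\mu\textstyle\sum_{t=0}^TE(t)^2\le\|\hat\bla\|^2.
\end{equation}

\underline{Proof of a).}
Finitely many saturated iterations only add a constant to the right side
of~\eqref{eq:descent}, because~\eqref{eq:chi} holds regardless of saturation.
Hence $s(t)\to\hat s$. In particular $\hat s\in\mathcal S$, and
$v(\hat s)=\hat v$ meets the limits. If $s$ is any feasible point, then
$Y(s)\in\mathcal Y$. By~\eqref{eq:vi}, Lemma~\ref{lem:angle}b) applies with
$\xi=\hat s-s^0$ and $\Delta=s-\hat s$. It gives
$C(\hat s)\le\Gamma(\rho)C(s)$.

\underline{Proof of b).}
Here implied constants depend only on $H$, $A$, and $\rho$. Since $H$ is onto,
some $y\in\mathcal Y$ has $\|y-Y(s^0)\|_A=O(\viol(s^0))$. By
Lemma~\ref{lem:angle}a) and~\eqref{eq:vi},
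\[
\mu\|\hat s-s^0\|_A^2\le\langle\hat s-s^0,\,y-Y(s^0)\rangle_A.
\]
At most one multiplier of each bus is nonzero in $\hat\bla$, and $H^*$ is
injective. So~\eqref{eq:kkt} gives $\|\hat\bla\|=O(\viol(s^0))$.

Iteration 0 is unsaturated. If iterations $0,\dots,T$ are unsaturated,
then~\eqref{eq:descent} gives $\|\bla(t)\|\le2\|\hat\bla\|$ for $t\le T+1$.
Hence $\pi(T+1)=O(\viol(s^0))$, and iteration $T+1$ is unsaturated if
$\delta_0$ is small enough. The claim follows by induction.\hfill$\square$

\section{The Examples: Proofs of Theorems~\ref{thm:neg}
and~\ref{thm:sat}}\label{app:neg}
All $o(\cdot)$ terms refer to $\theta,B\to0$, with $\rho_0$ and $\kappa$
fixed. The loading estimates in both theorems follow
from~\eqref{eq:famload}. Since $\epsilon\to0$, the limits $0.9$ and $1.1$ hold
strictly on all of $\mathcal S$, and their multipliers stay at zero.

\underline{What feasibility requires.}
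The three remaining limits read
\begin{equation}\label{eq:lim}
g_1\ge2\delta,\qquad hg_1+g_2\ge\delta\ge hg_1+g_2+g_3.
\end{equation}
Consider a feasible $s$ with $s_3=\dots=s_N$. Then $g_3\le0\le g_1$, and
Lemma~\ref{lem:exp} yields
\[
-|\Delta_1|-|\Delta_2|-2\theta|w|-o(\Omega)\le u_3\le\tfrac12w^2+o(\Omega).
\]
Using also $g_1-g_3\ge2\delta$, we obtain
\begin{align}
\Omega&=O(|\Delta_1|+|\Delta_2|+\theta|w|+w^2),\label{eq:F1}\\
2\delta&\le u_1+u_2-2\theta w-\tfrac32w^2+o(\Omega).\label{eq:F2}
\end{align}

\underline{What the prices can produce.}
The multipliers stay in the cone
\[
\mathcal K=\{\lambda:\lambda_1,\lambda_2\ge0\ge\lambda_3,\
\lambda_k=0\text{ for }k\ge4\}.
\]
Let $\mathcal R=\{[s^0+A^{-1}H^*\lambda]_{\mathcal S}:\lambda\in\mathcal K\}$.
This set is a bounded finite union of polyhedra, so it is compact. For
$\lambda\in\mathcal K$ write $\pi=H^*\lambda$, $f_k=\re\pi_k$, and
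$F=f_1+f_2$. Direct calculation gives
\begin{align*}
f_1&=2h(\lambda_1+\lambda_2+\lambda_3),\\
f_2&=2h\lambda_1+2(1+h)(\lambda_2+\lambda_3),\\
f_3&=2h\lambda_1+2(1+h)\lambda_2+2(2+h)\lambda_3,
\end{align*}
and
\begin{equation}\label{eq:pis}
\pi_1=f_1(1+2\ii\theta),\quad\pi_2=f_2+\ii\theta F,\quad
\pi_3=f_3+\ii\theta F,
\end{equation}
with $\pi_k=\pi_3$ for $k>3$. We have $f_1\ge\frac h{2+h}f_3$ and
$f_2\ge\frac{1+h}{2+h}f_3$, and hence
\begin{equation}\label{eq:abs}
|f_1|+|f_2|\le F+4|f_3|.
\end{equation}
Moreover,
\begin{equation}\label{eq:cone}
F-f_3=2h(\lambda_1+\lambda_2)+2(1-h)|\lambda_3|\ge0,
\end{equation}
so $\im\pi_3\ge-\theta|\re\pi_3|$. Projection onto $\mathcal D$ reduces the
absolute values of the real and imaginary parts by the same amount, stopping
at zero. It therefore preserves this inequality, and
\begin{equation}\label{eq:wsign}
w\ge-\theta|u_3|\quad\text{on }\mathcal R.
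\end{equation}

\underline{Reduction to $\mathcal R$.}
We claim that~\eqref{eq:fail} holds if $\mathcal R$ has no feasible point.
Suppose that $\viol(s(t))\to0$. Then the upward steps of each multiplier tend
to zero. A multiplier starts at zero and stays nonnegative, so its total
decrease is at most its total increase. The time average of
$\|\bla(t+1)-\bla(t)\|_1$ thus tends to zero. Along some subsequence, the sum
of the last $t_0$ such steps also tends to zero, and hence
$\pi(t)-H^*\lambda(t)\to0$. Any limit point of $s(t)$ along this subsequence
is feasible and lies in $\mathcal R$. This proves the claim.

In the rest of the proof, a point specified by $\Delta_1,\Delta_2,\Delta_3$
has $s_3=\dots=s_N$.

\underline{\textbf{Proof of Theorem~\ref{thm:neg}.}}
Put $n=\kappa(N-2)$, so that $2n\theta^2=\rho_0^2$. Consider first a feasible
point of $\mathcal R$ with $\kappa\pi_3\in\mathcal D$. Then
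$\Delta_3=n\pi_3$, so
\[
u_3=nf_3,\qquad w=n\theta F,\qquad2\theta w=\rho_0^2F.
\]
In particular $F=O(\Omega)$ and $f_3=o(\Omega)$. By~\eqref{eq:pis}
and~\eqref{eq:abs},
\[
|\Delta_1|+|\Delta_2|\le(1+3\theta)(|f_1|+|f_2|)\le F+o(\Omega).
\]
Hence $F=|F|+o(\Omega)$, and~\eqref{eq:F1} gives $\Omega=O(|F|+w^2)$.
Substituting in~\eqref{eq:F2}, where $-\frac32w^2$ absorbs the error
$o(w^2)$, we get
\begin{equation}\label{eq:key}
2\delta\le(1-\rho_0^2+o(1))|F|.
\end{equation}

\underline{Proof of a).}
For large $N$ we have $\rho<1$. For small $\delta$, Theorem~\ref{thm:pos}
then gives a feasible limit $\hat s$. By~\eqref{eq:kkt} it lies in
$\mathcal R$, and no projection is needed to produce it. So $u_1+u_2=F$,
and~\eqref{eq:key} gives
\[
C(\hat s)\ge\frac{F^2}4+\frac{w^2}{2n}=\frac{1+\rho_0^2}4F^2
\ge\frac{(1+\rho_0^2)\delta^2}{(1-\rho_0^2+o(1))^2}.
\]
For comparison, fix $\iota\in(0,1)$, put $c=\delta/(1+\rho_0^2)$, and take
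\[
\Delta_1=c,\quad\Delta_2=c+3\iota\delta,\quad
\Delta_3=-2\iota\delta-2\ii n\theta c.
\]
For $\delta\le N^{-3}$ and large $N$, this point lies in $\mathcal S$ and has
$w^2=o(\delta)$. Lemma~\ref{lem:exp} gives
\[
(g_1,g_2,g_3)=(2+\iota,\,1+\iota,\,-2\iota)\delta+o(\delta),
\]
so~\eqref{eq:lim} holds for large $N$. The cost of this point is
$\delta^2/(1+\rho_0^2)+O(\iota\delta^2)$. Also $C^\star>0$, since $s^0$ is
infeasible. Taking $\iota$ small proves a).

\underline{Proof of b).}
The point $(\Delta_1,\Delta_2,\Delta_3)=(\delta,4\delta,-2\delta)$ is
interior to $\mathcal S$ and has cost $O(\delta^2)$. It gives
$(g_1,g_2,g_3)=(3,2,-2)\delta+o(\delta)$, so it is strictly feasible.

Suppose that $\mathcal R$ has a feasible point. Since $\rho_0>1$,
inequality~\eqref{eq:key} is impossible. So $\kappa\pi_3\notin\mathcal D$,
and $|u_3|+|w|=B$. As $N\theta\to\infty$,
\begin{equation}\label{eq:small}
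|\Delta_1|+|\Delta_2|\le2B/(N-2)=o(\theta B).
\end{equation}
By~\eqref{eq:F1}, $|u_3|\le\Omega=O(\theta B+B^2)=o(B)$.
With~\eqref{eq:wsign}, this gives $w=(1-o(1))B$. The right side
of~\eqref{eq:F2} is then negative, a contradiction. This
proves~\eqref{eq:fail}.

Now suppose that $s(t)$ converges. Its limit is infeasible, so some multiplier
tends to infinity. By~\eqref{eq:pis} and~\eqref{eq:cone}, the undelayed price
$(H^*\lambda(t))_3$ tends to infinity in modulus. Along a subsequence its
direction tends to a unit number $a$ with $\im a\ge-\theta|\re a|$. The steps
of the multipliers are bounded, so every $\pi_k(t)$ with $k\ge3$ differs from
this price by a bounded amount. Hence the limits of $s_3(t),\dots,s_N(t)$ all
maximize $\langle a,\cdot\rangle$ on $\mathcal D$. The bottom vertex of
$\mathcal D$ is not a maximizer, so they lie on one common upper edge.

At the limit we therefore have $w\ge0$ and $|u_3|+w=B$. In particular
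$\sum_{k\ge3}|s_k|\le B\le2|\Delta_3|$, and Lemma~\ref{lem:exp} applies. Put
$W=|u_3|+\theta w+w^2$. Then $W\ge\max\{\theta B,B^2\}$ for $B\le1/2$,
and~\eqref{eq:small} gives $\Omega=(1+o(1))W$. Let $\psi$ be the violation at
the limit. The limits at buses 2 and 3 give $g_3\le\psi$ and
$hg_1+g_2\ge-\psi/2$, that is,
\begin{align*}
u_3-\tfrac12w^2&\le\psi+o(W),\\
-u_3+\theta w+\tfrac32w^2&\le\tfrac12\psi+o(W).
\end{align*}
Adding them gives $\theta w+w^2\le\frac32\psi+o(W)$, and then
$|u_3|\le\frac74\psi+o(W)$. Thus $W\le\frac{13}4\psi+o(W)$, and
$\psi\ge W/4\ge B^2/4$.\hfill$\square$

\underline{\textbf{Proof of Theorem~\ref{thm:sat}.}}
Here $\Delta_1=\Delta_2=0$. The injection
$\Delta_3=-2\delta-4\ii\delta/\theta$ is admissible and has $w^2=o(\delta)$.
It gives $(g_1,g_2,g_3)=(6,2,-2)\delta+o(\delta)$, which
satisfies~\eqref{eq:lim} strictly.

At a feasible point of $\mathcal R$, \eqref{eq:F1} would give
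$\Omega=O(\theta|w|+w^2)$, and so $u_3=o(|w|)$. Then $w\ge0$
by~\eqref{eq:wsign}, and~\eqref{eq:F2} gives $2\delta\le0$. Hence
$\mathcal R$ has no feasible point, and~\eqref{eq:fail}
follows.\hfill$\square$

\section{Proof of Lemma~\ref{lem:loss}}\label{app:loss}
Summing~\eqref{eq:bf1} over a subtree gives
$\sum_{i\in\mathcal T_k}Y_i=S_k-\frac12z_kl_k$. Inserting this
in~\eqref{eq:bf2} and summing along $\mathcal P_i$ gives $v=\mathbf 1+HY$.

Projection onto $\mathcal S$ does not increase any $|\tilde s_i-s_i|$, so it
suffices to prove~\eqref{eq:l1} for $s,\tilde s\in\mathcal S$. Let the prefix
$\Delta$ denote differences between the two solutions.
By~\eqref{eq:phasor},
\[
|\Delta J_i|\le\frac{|\Delta s_i|}\nu
+\frac{s_i^{\max}}{\nu^2}\sum_j|Z_{ij}||\Delta J_j|.
\]
We sum over $i$ and use the symmetry of $Z$. Since
$\epsilon/\nu^2=(1-\nu)/\nu$, this gives
$\|\Delta J\|_1\le\|\Delta s\|_1/(2\nu-1)$.

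Next, $l_k=|\sum_{i\in\mathcal T_k}J_i|^2$ and $|J_i|\le s_i^{\max}/\nu$, so
\[
|\Delta l_k|\le\frac2\nu\sum_{j\in\mathcal T_k}s_j^{\max}
\sum_{i\in\mathcal T_k}|\Delta J_i|.
\]
We multiply by $|z_k|$ and sum over $k$. By~\eqref{eq:eps}, the coefficient of
each $|\Delta J_i|$ is at most $2\epsilon/\nu=2(1-\nu)$. Finally,
$(1-\nu)/(2\nu-1)=\hat\epsilon$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:angle}}\label{app:angle}
Put $\alpha=2\hat\epsilon\sqrt\kappa$ and
$\beta=\hat\epsilon\sqrt{\kappa N/2}$, so that $\rho=\beta+\frac32\alpha$.
Given $\xi\in\C^N$, let $i,j$ be two buses at which $|(A\xi)_k|$ is largest.
A prime denotes the part of a vector supported on $\{i,j\}$, and a double
prime the rest. With $(A\xi)_0=0$,
\[
\langle\xi,\Delta-\Delta Y\rangle_A=\tfrac12\textstyle\sum_k
\langle(A\xi)_k+(A\xi)_{\sigma_k},z_k\rangle\,\Delta l_k.
\]
By~\eqref{eq:l1}, its absolute value is at most
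$\hat\epsilon\,(|(A\xi)_i|+|(A\xi)_j|)\|\Delta\|_1$. We also have
\begin{align*}
|(A\xi)_i|+|(A\xi)_j|&\le\sqrt{2\kappa a_{\min}}\,\|\xi'\|_A,\\
\sqrt{a_{\min}}\,\|\Delta\|_1&\le\sqrt2\,\|\Delta'\|_A+\sqrt N\,\|\Delta''\|_A.
\end{align*}
Therefore
\begin{equation}\label{eq:shear}
|\langle\xi,\Delta-\Delta Y\rangle_A|\le
\|\xi'\|_A\big(\alpha\|\Delta'\|_A+2\beta\|\Delta''\|_A\big).
\end{equation}

\underline{Proof of a).}
For $\xi=\Delta$, the right side of~\eqref{eq:shear} is at most
$(\alpha+\beta)\|\Delta\|_A^2\le\rho\|\Delta\|_A^2$. For
$\xi=\Delta-\Delta Y$, we get
$\|\Delta-\Delta Y\|_A\le(\alpha+2\beta)\|\Delta\|_A\le2\|\Delta\|_A$.

\underline{Proof of b).}
We may assume $\xi\ne0$, so that $\xi'\ne0$. Define
\[
e'=\alpha\|\xi'\|_A\frac{\Delta'}{\|\Delta'\|_A},\qquad
e''=2\beta\|\xi'\|_A\frac{\Delta''}{\|\Delta''\|_A},
\]
with $0/0=0$, and put $\phi=\xi+e'+e''$. The hypothesis
and~\eqref{eq:shear} give $\langle\phi,\Delta\rangle_A\ge0$.

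We bound the angle between $\xi$ and $\phi$ in this inner product. Every point
of the line through $\xi$ and $\xi+e''$ has primed part $\xi'$. That line is
thus at distance at least $\|\xi'\|_A$ from the origin. A segment of length at
most $2\beta\|\xi'\|_A$ on it subtends an angle of at most $2\arctan\beta$.
Since $\|e'\|_A\le\alpha\|\xi+e''\|_A$, adding $e'$ turns the vector by at
most a further $\arcsin\alpha$.

Now $\alpha<2/3$, so $\arcsin\alpha\le\frac32\alpha$. The slope of $2\arctan$
is at least one on $[0,1]$, so the total angle is at most
$2\arctan\rho<\pi/2$. Consequently
\[
\|\xi+\Delta\|_A\ge\frac{\langle\phi,\xi\rangle_A}{\|\phi\|_A}
\ge\frac{1-\rho^2}{1+\rho^2}\,\|\xi\|_A,
\]
which proves b).\hfill$\square$

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}
Let the prefix $\Delta$ denote changes from $s^0$ to $s$, and a superscript
$0$ the values at $s^0$. Since $\sum_is_i^{\max}=O(\theta+B)$ and
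$\epsilon\to0$, all flows and currents tend to zero and all voltages tend to
one. For $k\ge4$ we have $l_k\le4|\Delta_3|^2/\nu^2$. The total loss on these
lines is thus $O(Nh|\Delta_3|^2)=o(\Omega)$. By~\eqref{eq:bf1},
\begin{equation}\label{eq:flows}
\begin{aligned}
\Delta S_3&=\Delta_3+o(\Omega),\\
\Delta S_2&=\Delta_2+\Delta S_3-z_3\Delta l_3,\\
\Delta S_1&=\Delta_1+\Delta S_2-z_2\Delta l_2.
\end{aligned}
\end{equation}
Put $M=\Omega+\sum_{k\le3}|\Delta l_k|$, which tends to zero. For $k\le3$ we
have $\Delta S_k=\ii w+O(M)$. Since $\im z_k=O(\theta)$,
equation~\eqref{eq:bf2} gives $\Delta v_k=O(M)$. By~\eqref{eq:bf3},
\begin{align*}
v_k\Delta l_k+l_k^0\Delta v_k
&=2\langle S_k^0,\Delta S_k\rangle+|\Delta S_k|^2\\
&=2w\im S_k^0+w^2+o(M).
\end{align*}
Here $S_1^0=S_3^0=0$ and $\im S_2^0=2\theta+4\theta^3$. It follows that
$M=O(\Omega)$ and
\begin{gather*}
\Delta l_1=w^2+o(\Omega),\qquad\Delta l_3=w^2+o(\Omega),\\
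\Delta l_2=4\theta w+w^2+o(\Omega).
\end{gather*}
Finally, \eqref{eq:bf2} and~\eqref{eq:flows} give
\begin{align*}
g_3&=u_3-\tfrac12\Delta l_3+o(\Omega),\\
g_2&=u_2+u_3+\theta w-\Delta l_3-\tfrac12\Delta l_2+o(\Omega),\\
g_1&=u_1+u_2+u_3+2\theta w-\Delta l_3-\Delta l_2+o(\Omega).
\end{align*}
Substituting $\Delta l_2$ and $\Delta l_3$ proves the lemma.\hfill$\square$

\end{document}
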